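# Sharp Information Theoretic Limits of Learning Ising Models on Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many i.i.d. samples are needed to recover the graph of a ferromagnetic Ising model with edge weight $\lambda$ on $G(p,c/p)$, for $\log p\ll c\le(1-\Omega(1))p$ and every $\lambda>0$. For each fixed $\epsilon>0$, the answer lies, up to constant factors, between the two values of
$$\frac{\log p}{\tanh^2\lambda}\,\exp\Big(4\lambda\Big[c+(1\pm\epsilon)\sqrt{c(1-c/p)\log(pc)}\Big]\Big).$$
When $\lambda c$ has a finite limit, we also find the exact leading constant, on both sides of the phase transition and at the critical point. The earlier weight-dependent lower bound for this ensemble, due to Shanmugam, Tandon, Dimakis and Ravikumar, required $c\ge p^{3/4+\epsilon}$ and had a smaller exponent. Our tools also give the minimax sample complexity for graphs of degree at most $d$, up to a constant factor, for $4\le d\le p^{1-\Omega(1)}$.

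## 1 Introduction

An Ising model describes the dependencies among $p$ binary variables by a graph, and graph selection is the task of recovering that graph from samples. Its difficulty depends on the shape of the graph and on the strength of the interactions. Weak edges are hard to detect. Strong edges freeze the variables, so that few samples are informative. We ask for the number of samples that results from these two effects, with no limit on computation.

For graphs of maximum degree $d$ in which the weights at each vertex sum to at most $\omega$, Santhanam and Wainwright [14] showed that the sample complexity is exponential in $\omega$. Lokhov et al. [12] placed the coefficient of $\omega$ in $[1,4]$ and recorded its value as unknown. The strongest lower bound we know, by Gangrade, Nazer and Saligrama [11], has coefficient $2$. The interaction screening estimator [16] achieves coefficient $6$. Chen et al. [8] achieve $4$, with about $d\lambda^{-2}e^{4\omega}\log p$ samples, where $\lambda$ is the smallest weight.

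Less is known for the Erdős–Rényi graph $G(p,c/p)$, where one cannot design a hard instance. Anandkumar et al. [2] gave an algorithm for polylogarithmic $c$ at high temperature, and a counting lower bound of order at most $c\log p$. The main theorem of Shanmugam, Tandon, Dimakis and Ravikumar [15, Theorem 6] adds a lower bound whose exponential factor is at most $(\cosh2\lambda)^{c^2/6p}$, for $c\ge p^{3/4+\epsilon}$. They left the intermediate densities open.

In this paper we give matching lower and upper bounds for $c\gg\log p$ and all $\lambda$. The lower bound uses *switches*, which exchange the endpoints of two edges and preserve all degrees. At low temperature a sample reveals a switch only if two specified spins both disagree with the majority, and this produces the factor $e^{4\lambda c}$. For bounded $\lambda c$ we obtain a sharp threshold. It is the maximum of three explicit terms, corresponding to changing one edge, moving one endpoint of an edge, and switching two edges. As a by-product, the coefficient left open in [12] equals $4$.

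## 2 Preliminaries and Definitions

**Notation:** Logarithms are natural, $L=\log p$ and $q=c/p$. For a graph $G=([p],E)$, we write $A$ for the adjacency matrix, $N_a$ for the neighborhood of $a$, and $d_a=|N_a|$. "W.h.p." means with probability $1-o(1)$ as $p\to\infty$. The constant $C$ may change from line to line.

As in [15], the model has zero field and a common edge weight $\lambda>0$, which may depend on $p$:
$$f_G(x)=\frac1{Z_G}\exp\Big(\lambda\sum_{ab\in E}x_ax_b\Big),\qquad x\in\{\pm1\}^p.$$
The local field at $a$ is $h_a=\lambda\sum_{b\in N_a}x_b$. Given the other spins, $x_a$ has law $e^{x_ah_a}/(2\cosh h_a)$.

An estimator $\hat G$ is any function of $n$ independent samples $x^{(1)},\dots,x^{(n)}$ from $f_G$. It may use $\lambda$ and the parameters of the graph class. We write $p_{\max}$ for the maximum of $\Pr(\hat G\ne G)$ over a class, and $p_{\rm avg}$ for its average under a prior $\mu$. The *sample complexity* is the least $n$ at which error $1/2$ is achievable. For $G(p,c/p)$ we always assume
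$$c/\log p\to\infty,\qquad\limsup c/p<1.\tag{1}$$

We use the Chernoff, Hoeffding, Bernstein and Efron–Stein inequalities, and the standard moderate deviation estimate: if $X$ is binomial with variance $V$ and $\sqrt V\ll t\ll V$, then
$$\Pr(X\ge\mathbb EX+t)=\exp\big(-(1+o(1))t^2/(2V)\big).\tag{2}$$

Sections 3 and 4 develop the tools. Section 5 treats degree-bounded graphs, and Section 6 states the main results. The proofs are in the appendices.

## 3 A Local Variant of Fano's Lemma

The argument of [15] covers most of the ensemble by a few Kullback–Leibler balls. We need only that a typical graph has many close competitors. The following lemma is a form of the posterior-probability converse of Poor and Verdú [13].

**Lemma 1.** *Suppose that for every $G\in\mathcal T$ there are $M\ge2$ distinct graphs $G'$ with $\mu(G')\ge\mu(G)$ and $D(f_G\|f_{G'})\le\rho$. Then every estimator has*
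$$p_{\rm avg}\ge\mu(\mathcal T)-\frac{2(n\rho+1)}{\log M}-\frac1{\sqrt M}.$$

## 4 Structural Conditions Governing Divergence

### 4.1 Structure with Small Divergence

**Definition 1.** A *switch* of $G$ consists of distinct vertices $a,a',b,b'$ with $ab,a'b'\in E$ and $ab',a'b\notin E$. Performing it replaces the first two pairs by the last two.

Let $W=\{a,a',b,b'\}$, and let $\nu$ be the Ising distribution on the graph $G-W$. For a configuration on $G-W$, let $S$ be the set of vertices with the minority spin, with ties broken by a fixed rule. Let $K$ be the number of edges of $G$ between $W$ and $S$.

**Lemma 2.** *Let $G'$ be obtained from $G$ by a switch whose four vertices have degree at least $d_0$. Put $\pi=P_G(x_a\ne x_{a'},\,x_b\ne x_{b'})$. Then*
$$D(f_G\|f_{G'})\le8\lambda^2e^{4\lambda}\pi,\qquad\pi\le4e^{24\lambda-4\lambda d_0}\,\mathbb E_\nu e^{4\lambda K}.$$

### 4.2 Structure with Large Divergence

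For a candidate neighborhood $N'\subseteq[p]\setminus\{a\}$, put $h'(x)=\lambda\sum_{b\in N'}x_b$. Its pseudo-likelihood is
$$\mathcal L_a(N')=\prod_{i=1}^n\frac{\exp\big(x_a^{(i)}h'(x^{(i)})\big)}{2\cosh h'(x^{(i)})}.$$
Penalized pseudo-likelihood is a known method of graph selection [10, 8]. Our analysis shows that the losses from different missing edges add up, which avoids any polynomial factor in the degree. Set $\bar d_a=\max(d_a,2)$ and $w(G)=\max_{ab\in E}(\bar d_a+\bar d_b-2)$, with $w(G)=0$ if $E$ is empty.

**Lemma 3.** *Let $\hat N_a$ maximize $p^{-6|N'|}\mathcal L_a(N')$. For every $G$ and $\lambda$, if*
$$n\ge\frac{192\,e^{2\lambda w(G)}\log p}{\tanh^2\lambda},$$
*then with probability at least $1-2/p$ we have $\hat N_a=N_a$ for all $a$.*

### 4.3 Influence of Local Edits on Sample Complexity

Exact constants require a comparison of switches with other small changes.

**Definition 2.** An *edit* $\Delta$ of a graph is a nonempty set of vertex pairs to be toggled. We put $\Delta_e=1$ for an added pair, $\Delta_e=-1$ for a deleted pair, and $\Delta_e=0$ otherwise. The degree changes are $\delta_a=\sum_b\Delta_{ab}$, and $\Xi_\Delta(x)=\sum_{a<b}\Delta_{ab}x_ax_b$. An edit is *connected* if its pairs form a connected graph.

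Suppose that, given a variable $\xi\in\{\pm m\}$, the spins are independent with mean $\xi$. Put $v=1-m^2$, $r=m^2/v$ and $y_a=x_a-\xi$. Then
$$\Xi_\Delta=\sum_{a<b}\Delta_{ab}\,y_ay_b+\sum_a\delta_a\,\xi y_a+\text{const}.\tag{3}$$
The variables $y_ay_b$ and $\xi y_a$ are centered and pairwise uncorrelated, with variances $v^2$ and $vm^2$. Hence
$$\operatorname{Cov}(\Xi_\Delta,\Xi_{\Delta'})=v^2\big(\langle\Delta,\Delta'\rangle+r\langle\delta,\delta'\rangle\big).\tag{4}$$
This suggests measuring the visibility of an edit with $k$ pairs by
$$Q(\Delta)=k+r\sum_a\delta_a^2.$$
A single pair has $Q=1+2r$. A *rewiring*, which deletes $ab$ and adds $ab'$, has $Q=2+2r$. A switch has $Q=4$. Appendix D proves that these three types determine the threshold.

## 5 Application to Degree-Bounded Graphs

Let $\mathcal G_{p,d}$ be the class of graphs with maximum degree at most $d$. Let $\mathcal G^{\rm approx}_{p,d}$ be the subclass, studied in [15], in which every degree is $d$ or $d-1$.

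**Theorem 1.** *Let $d\ge4$, $\lambda>0$ and $B=\lfloor p/(2d+2)\rfloor-1\ge1$. Put $\tau=e^{-4\lambda(d-1)}\tanh^2\lambda$.*

1. *If $n\le2^{-30}\tau^{-1}\log B$, every estimator has $p_{\max}\ge1-e^{-\sqrt B/4}$ on $\mathcal G^{\rm approx}_{p,d}$.*
2. *If $n\ge192\,\tau^{-1}\log p$, some estimator has $p_{\max}\le2/p$ on $\mathcal G_{p,d}$.*

For $d\le p^{1-\Omega(1)}$, both classes therefore have sample complexity $\Theta(\tau^{-1}\log p)$, uniformly in $\lambda$. The lower bounds in [15, Theorem 4] and [11] have exponential factors $e^{\lambda(d-1)}$ and $e^{2\lambda(d-3)}$. Part 1 also applies to classes that allow unequal weights. Since $\omega=\lambda d$ here and $d$ may be arbitrarily large, the coefficient $4$ achieved in [8] cannot be lowered.

**Remark 1.** Theorem 3(a) of the arXiv version of [14] asserts that $O(de^{2\omega}\log p/\sinh^2(\lambda/2))$ samples suffice when the weights are known, and [11, Theorem 2] extends that assertion. As stated, these bounds are incompatible with Theorem 1. To see this directly, take $d=4$, fix $p$, and let $\lambda\to\infty$. The asserted bounds are $o(e^{8\lambda})$. However, the two ten-vertex graphs of Appendix B have distributions that differ only on configurations with at least six disagreeing edges. Their total variation distance is thus $O(e^{-12\lambda})$. We use neither assertion.

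## 6 Erdős–Rényi Graphs $G(p,c/p)$

Our first main result holds for every weight. Define
$$n_t=\frac{\log p}{\tanh^2\lambda}\,e^{4\lambda(c+t\sigma)},\qquad\sigma=\sqrt{c(1-c/p)\log(pc)}.$$

**Theorem 2.** *Let $G\sim G(p,c/p)$ under (1). Let $\lambda=\lambda(p)>0$ be arbitrary, and fix $\epsilon\in(0,1)$.*

1. *Every estimator has $p_{\rm avg}\ge1-C_\epsilon\,n/n_{1-\epsilon}-o(1)$, where $C_\epsilon$ depends only on $\epsilon$.*
2. *If $n\ge192\,n_{1+\epsilon}$, the estimator of Lemma 3 has $p_{\rm avg}\to0$.*

Since $\sigma=o(c)$ and $e^{4\lambda c}/\lambda^2\ge4e^2c^2$, the following is immediate.

**Corollary 1.** *Under (1), the sample complexity is*

1. *$\Omega(c^2\log p)$ for every $\lambda$;*
2. *$\Theta(\lambda^{-2}e^{4\lambda c}\log p)$ when $\lambda=O(1/\sqrt{c\log p})$;*
3. *$\exp((4+o(1))\lambda c)$ when $\lambda c\gg\log p$.*

**Remark 2.** The exponent in [15, Theorem 6] is at most $\frac{c^2}{6p}\log\cosh2\lambda\le\frac13\lambda c\cdot\frac cp\cdot\min(\lambda,1)$. For example, at $c=p^{0.8}$ and $\lambda=p^{-0.3}$ that lower bound is polynomial in $p$, while the sample complexity is $\exp((4+o(1))\sqrt p)$.

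Our second main result identifies the leading constant.

**Theorem 3.** *Let $G\sim G(p,c/p)$ under (1). Suppose $\log c/\log p\to\alpha\in[0,1]$ and $\lambda c\to\beta\in[0,\infty)$. Let $m$ be the largest solution of $m=\tanh(\beta m)$, and put*
$$n^*=\frac{\log p}{\lambda^2}\max\left\{\frac{2\big(\sqrt2+\sqrt{1+\alpha}\big)^2}{1-m^4},\ \frac{4(2+\alpha)}{1-m^2},\ \frac{4(1+\alpha)}{(1-m^2)^2}\right\}.$$
*Fix $\epsilon>0$. If $n\ge(1+\epsilon)n^*$, some estimator has $p_{\rm avg}\to0$. If $n\le(1-\epsilon)n^*$, every estimator has $p_{\rm avg}\to1$.*

**Remark 3.** All three terms are needed. For $\beta\le1$ we have $m=0$, and the first term is largest. Its form is familiar from support recovery in the Gaussian sequence model [5]. The third term is largest for large $\beta$. The second is strictly largest, for instance, at $\alpha=0$ and $m^2=0.48$.

### 6.1 Proof Outline

1. For the lower bound in Theorem 2, we find $p^{\Omega(1)}$ switches on vertices of degree nearly $c+\sigma$. Expansion controls $K$ in Lemma 2, and Lemma 1 applies. The upper bound follows from Lemma 3.
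2. For Theorem 3, we show that any bounded set of spins asymptotically follows the mixture of Section 4.3. This is a local form of the Curie–Weiss approximation of Bovier and Gayrard [4].
3. Above $n^*$, pseudo-likelihood leaves a bounded number of errors at each vertex, and tests on small connected edits remove them. A rough estimate followed by local correction is a standard scheme in community detection [1].
4. Below $n^*$, some small edit has larger posterior probability than the truth. We find it in a model with independent noise, and transfer it by Lindeberg's method for a smoothed maximum [7, 9]. Alternating cycles play a similar role in the hidden Hamiltonian cycle problem [3].

## 7 Summary

We have characterized the sample complexity of learning $G(p,c/p)$ at every temperature for $c\gg\log p$, which covers the gap in densities left in [15]. For bounded $\lambda c$, the characterization includes the exact constant. We do not determine the answer for $c=O(\log p)$, or the leading constant when $\lambda c\to\infty$. Our estimators use exhaustive search, and we do not know whether $n^*$ is achievable in polynomial time.

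## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Fix the true graph $G\in\mathcal T$. For each competitor, let $\ell_{G'}$ be the $n$-sample log-likelihood ratio of $G$ to $G'$. Its mean is at most $n\rho$, and its negative part has mean at most $\mathbb Ee^{-\ell_{G'}}=1$. So $Y=M^{-1}\sum_{G'}(\ell_{G'})_+$ satisfies $\mathbb EY\le n\rho+1$.

Let $\Pi$ be the posterior. By Jensen's inequality,
$$1/\Pi(G)\ge\sum_{G'}e^{-\ell_{G'}}\ge Me^{-Y}.$$
By Markov's inequality, $\Pi(G)\le M^{-1/2}$ with probability at least $1-2(n\rho+1)/\log M$. Finally, averaging over the prior,
$$\Pr\big(\hat G=G,\ \Pi(G)\le M^{-1/2}\big)=\mathbb E\big[\Pi(\hat G)\,\mathbf 1\{\Pi(\hat G)\le M^{-1/2}\}\big]\le M^{-1/2}.\qquad\square$$

### A.2 Proof of Lemma 2

We have $f_{G'}=f_Ge^{\lambda\Xi}/\mathbb E_Ge^{\lambda\Xi}$, where $\Xi=-(x_a-x_{a'})(x_b-x_{b'})\in\{0,\pm4\}$. Therefore
$$D(f_G\|f_{G'})=\log\mathbb E_Ge^{\lambda\Xi}-\lambda\mathbb E_G\Xi\le\mathbb E_G[e^{\lambda\Xi}-1-\lambda\Xi]\le8\lambda^2e^{4\lambda}\pi.$$

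For $u\in W$, let $d'_u\ge d_0-3$ be its number of neighbors outside $W$, and let $k_u$ be its number of neighbors in $S$. Thus $K=\sum_uk_u$. Up to a common sign, the field on $u$ from outside $W$ is $z_u=\lambda(d'_u-2k_u)$. There are at most six edges inside $W$. Summing over the spins in $W$ gives
$$\pi\le e^{12\lambda}\,\frac{\mathbb E_\nu[4\cosh(z_a-z_{a'})\cosh(z_b-z_{b'})]}{\mathbb E_\nu\exp(\sum_uz_u)}\le4e^{12\lambda-2\lambda\min(d'_a,d'_{a'})-2\lambda\min(d'_b,d'_{b'})}\,\frac{\mathbb E_\nu e^{2\lambda K}}{\mathbb E_\nu e^{-2\lambda K}}.$$
By Jensen's inequality, the last ratio is at most $(\mathbb E_\nu e^{2\lambda K})^2\le\mathbb E_\nu e^{4\lambda K}$. $\square$

### A.3 Proof of Lemma 3

We first record identities that are also used in Appendix D. Let $\varphi(h)=\arctan e^h$. A spin in field $h$ equals $+1$ with probability $\sin^2\varphi(h)$. Fix $a$ and $N'$, and put
$$F=2\sin\frac{\varphi(h')-\varphi(h_a)}2.$$
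For one sample, the square root of $\mathcal L_a(N')/\mathcal L_a(N_a)$ has mean $\mathbb E\cos(\varphi(h')-\varphi(h_a))=1-\mathbb EF^2/2$. Hence, for every $t>0$,
$$\Pr\big(t\,\mathcal L_a(N')\ge\mathcal L_a(N_a)\big)\le\sqrt t\,\exp(-n\,\mathbb EF^2/2).\tag{5}$$

We test $F$ against $g_b=x_be^{-x_bh_b}$, the function underlying interaction screening [16]. Write $\partial_bF=\frac12(F|_{x_b=1}-F|_{x_b=-1})$. Conditioning on all spins except $x_b$ gives, for any function $F$,
$$\mathbb E[Fg_b]=\mathbb E\frac{\partial_bF}{\cosh h_b},\qquad\mathbb Eg_b^2=1.\tag{6}$$
Applying the first identity to $g_{b'}$, for $b'\ne b$, gives
$$\mathbb E[g_bg_{b'}]=-A_{bb'}\sinh\lambda\;\mathbb E\frac{\exp(-x_{b'}(h_{b'}-\lambda x_b))}{\cosh h_b}\le0.\tag{7}$$

Now let $U=N_a\setminus N'$, $k_-=|U|$ and $k_+=|N'\setminus N_a|$. For $b\in U$, the field $h'$ does not involve $x_b$, while $h_a=h+\lambda x_b$ with $|h|\le\lambda(\bar d_a-1)$. We have
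$$\varphi(h+\lambda)-\varphi(h-\lambda)=\arctan\frac{\sinh\lambda}{\cosh h}\ge\frac34\,e^{-\lambda(\bar d_a-1)}\sinh\lambda,$$
because $\arctan z\ge3z/4$ on $[0,1]$. The function $2\sin(y/2)$ has slope at least $1/\sqrt2$ for $|y|\le\pi/2$. So $-\partial_bF\ge\frac14e^{-\lambda(\bar d_a-1)}\sinh\lambda$. Also $\cosh h_b\le e^{\lambda(\bar d_b-1)}\cosh\lambda$.

With $\tau=e^{-2\lambda w(G)}\tanh^2\lambda$, identity (6) now gives $-\mathbb E[Fg_b]\ge\sqrt\tau/4$. By (6) and (7), $\mathbb E(\sum_{b\in U}g_b)^2\le k_-$. The Cauchy–Schwarz inequality yields $\mathbb EF^2\ge k_-\tau/16$.

By (5), the probability that $N'$ scores at least as well as $N_a$ is at most
$$p^{-3(k_+-k_-)}e^{-nk_-\tau/32}\le p^{-3(k_++k_-)}.$$
The union bound over $a$ and $N'\ne N_a$ is at most $p\sum_{k\ge1}p^{-2k}\le2/p$. $\square$

## Appendix B: Proof of Theorem 1

Part 2 follows from Lemma 3, since $w(G)\le2d-2$. We prove part 1.

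**Constructing a block.** Let $j=d-1\ge3$, and let the core $H$ be $K_{j,j}$ minus a perfect matching. Join new vertices $a,a'$ to every vertex on one side of $H$, and new vertices $b,b'$ to every vertex on the other side. Finally add either $\{ab,a'b'\}$ or $\{ab',a'b\}$. The two versions are $d$-regular and isomorphic, so they have the same partition function $Z$.

**Comparing the versions.** Their distributions $f_0,f_1$ agree unless $x_a\ne x_{a'}$ and $x_b\ne x_{b'}$. In that case the interactions with the core cancel, and the last two edges contribute $e^{2\lambda}$ in one version and $e^{-2\lambda}$ in the other. So the affinity $\rho=\sum_x\sqrt{f_0f_1}$ satisfies
$$1-\rho=\frac12\sum_x\big(\sqrt{f_0}-\sqrt{f_1}\big)^2=8\sinh^2\lambda\cdot Z_H/Z.$$

Let $k\le j$ be the number of minority spins in the core, of which $k_1$ and $k_2$ lie on the two sides. The number of disagreeing core edges satisfies
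$$\mathrm{cut}\ge jk-2k_1k_2-k\ge(j/2-1)k\ge jk/6.$$
The entropy of $f_H$ equals $2\lambda\,\mathbb E_H\mathrm{cut}+\log\sum_xe^{-2\lambda\,\mathrm{cut}(x)}$. The second term is nonnegative, and the entropy is at most $2j\log2$. Hence $\lambda\mathbb E_Hk\le6\log2$.

Aligning the four new spins with the core majority, and using Jensen's inequality, we get
$$Z/Z_H\ge e^{2\lambda+4\lambda j}\,\mathbb E_He^{-4\lambda k}\ge2^{-24}e^{2\lambda+4\lambda j}.$$
Since $e^{-\lambda}\sinh\lambda\le\tanh\lambda$, this gives $1-\rho\le2^{27}\tau$. Correlations in a ferromagnet are nonnegative, so $\rho\ge\Pr(x_a=x_{a'})\ge1/2$. It follows that $\rho\ge e^{-2(1-\rho)}$.

**Constructing the ensemble.** Take $B$ disjoint blocks, and choose their versions independently and uniformly. At least $2d+2$ vertices remain. Put on them a fixed circulant graph whose degree is the even one of $d$ and $d-1$.

By Le Cam's inequality [6], the Bayes error for one block is at least
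$$\tfrac14\rho^{2n}\ge\tfrac14e^{-2^{29}n\tau}\ge\tfrac14B^{-1/2}.$$
The posterior factorizes over blocks. So every estimator succeeds with probability at most $(1-B^{-1/2}/4)^B\le e^{-\sqrt B/4}$. $\square$

## Appendix C: Proof of Theorem 2

By (1), we have $\sqrt c+L\ll\sigma\ll c$.

### C.1 The upper bound

W.h.p. all degrees are at least $2$. Given $ab\in E$, the variable $d_a+d_b-2$ is $\mathrm{Bin}(2p-4,q)$. By (2), the expected number of edges with $d_a+d_b-2>2c+2(1+\epsilon)\sigma$ is at most $(pc)^{1-(1+\epsilon)^2+o(1)}=o(1)$. Hence $w(G)\le2c+2(1+\epsilon)\sigma$ w.h.p., and Lemma 3 applies.

### C.2 Switches on high-degree vertices

Put $d_0=c+(1-\epsilon/2)\sigma$.

**Lemma 4.** *W.h.p. $G$ has at least $p^{\epsilon/11}$ vertex-disjoint switches all of whose vertices have degree at least $d_0$.*

*Proof.* Fix a set $T$ of $\lfloor p/L\rfloor$ vertices. Call $u\in T$ *heavy* if it has at least $q(p-|T|)+(1-\epsilon/4)\sigma$ neighbors outside $T$. These events are independent, and by (2) each has probability at least $(pc)^{-1/2+\epsilon/8-o(1)}$. So w.h.p. there are at least $q^{-1/2}p^{\epsilon/9}$ heavy vertices.

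By the Chernoff bound, a vertex of $T$ has fewer than $q(|T|-1)-2\sqrt c$ neighbors in $T$ with probability at most $p^{-2}$. So w.h.p. every heavy vertex has degree at least $d_0$.

The edges inside $T$ are independent of the heavy set. From the heavy vertices, form $\lfloor p^{\epsilon/10}\rfloor$ disjoint groups, each consisting of four disjoint sets of size $\lceil q^{-1/2}\rceil$. In each group, look for an edge $ab$ between the first two sets and an edge $a'b'$ between the last two. Then check that $ab'$ and $a'b$ are absent. The groups succeed independently, each with probability at least $(1-1/e)^2(1-q)^2$. This is bounded away from zero, and the claim follows. $\square$

**Lemma 5.** *If $\lambda c\ge72$, then w.h.p. $\mathbb E_\nu e^{4\lambda K}\le2p^{5\lambda}$ for all sets $W$ of four vertices.*

*Proof.* A given set of $k\le p/2$ vertices has fewer than $ck/3$ outgoing edges with probability at most $e^{-ck/36}$. Take a union bound, and note that deleting $W$ removes at most $4k$ of these edges. Thus w.h.p. every $G-W$ is *expanding*: each set of $k\le(p-4)/2$ vertices has at least $ck/4$ outgoing edges.

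Fix $W$ and condition on an expanding $G-W$. Let $\theta=\max(1,\lambda)$. For large $p$ we have $\lambda c\ge72\theta$. We bound the mean of $\mathbb E_\nu e^{4\theta K}$ over the edges leaving $W$, according to the size $k$ of $S$.

If $k>pe^{-\lambda c/4}$, we use $K\le4k$ and
$$\nu(|S|=k)\,e^{16\theta k}\le\binom pke^{-\lambda ck/2+16\theta k}\le e^{k(1+16\theta-\lambda c/4)}\le e^{-k}.$$
These terms sum to at most $1$.

If $k\le pe^{-\lambda c/4}$, we use that $K\sim\mathrm{Bin}(4k,q)$ for each fixed $S$. Then
$$\mathbb Ee^{4\theta K}\le\exp(4kqe^{4\theta})\le R,\qquad R:=\exp(4ce^{-\lambda c/6}).$$

The total mean is at most $2R$. By Markov's inequality and a union bound, w.h.p. $\mathbb E_\nu e^{4\theta K}\le p^5R$ for all $W$. Since $\lambda/\theta=\min(1,\lambda)$, Jensen's inequality gives
$$\mathbb E_\nu e^{4\lambda K}\le(p^5R)^{\lambda/\theta}\le p^{5\lambda}\exp(4\lambda ce^{-\lambda c/6})\le2p^{5\lambda}.\qquad\square$$

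### C.3 Completing the lower bound

W.h.p. every switch from Lemma 4 satisfies $\pi\le C\exp(24\lambda+5\lambda L-4\lambda d_0)$, with $C$ absolute. For $\lambda c\ge72$ this follows from Lemmas 2 and 5. For $\lambda c<72$ it holds because $\pi\le1$ and $4\lambda d_0\le8\lambda c$.

We have $\lambda\le e^\lambda\tanh\lambda$, and $30+5L\le2\epsilon\sigma$ for large $p$. So Lemma 2 gives
$$D(f_G\|f_{G'})\le C\tanh^2\lambda\;e^{30\lambda+5\lambda L-4\lambda d_0}\le CL/n_{1-\epsilon}.$$
A switch preserves the number of edges, and hence the prior probability. Lemma 1 with $M=\lceil p^{\epsilon/11}\rceil$ completes the proof. $\square$

## Appendix D: Proof of Theorem 3

Let $v$, $r$ and $Q$ be as in Section 4.3, and put $\kappa=1-\alpha$. Both $q$ and $q/(1-q)$ equal $p^{-\kappa+o(1)}$. Note that $\lambda=O(1/c)\to0$. Take $n=\lceil sL/(\lambda^2v^2)\rceil$ for a constant $s>0$. The three terms of $n^*$ correspond to
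$$s_1=\frac{2(\sqrt2+\sqrt{1+\alpha})^2}{1+2r},\qquad s_2=\frac{4(2+\alpha)}{1+r},\qquad s_3=4(1+\alpha).$$
The optimal error is monotone in $n$. It therefore suffices to prove success for every $s>s^*=\max(s_1,s_2,s_3)$, and failure for every $s<s^*$ sufficiently close to $s^*$.

### D.1 Typical graphs

Let $\bar x=p^{-1}\sum_ax_a$ and $\xi=m\operatorname{sgn}\bar x$, with $\operatorname{sgn}0=1$. Let $e(U)$ be the number of edges inside $U$.

**Lemma 6.** *There is a set $\mathcal T$ of graphs, of probability $1-o(1)$, on which the following hold uniformly.*

1. *All degrees are at most $2c$, and $e(U)=o(c|U|)$ for $1\le|U|\le p/L$.*
2. *$\bar x-\xi$ and $h_a-\beta\xi$ tend to zero in $f_G$-probability, uniformly in $a$.*
3. *For sets $W$ of bounded size, the law of $(\xi,x_W)$ is within $o(1)$ in total variation of a law under which, given $\xi$, the spins are independent with mean $\xi$.*

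*Proof.* The degree bound follows from the Chernoff bound. Put $\eta=\max(L^{-1/2},(L/c)^{1/2})$. For $|U|=k\le p/L$ and large $p$,
$$\Pr(e(U)\ge\eta ck)\le\Big(\frac{ek}{2\eta p}\Big)^{\eta ck}\le e^{-\eta ck}.$$
Since $\eta c\gg L$, a union bound proves part 1.

Bernstein's inequality and a union bound over the $2^p$ configurations show that w.h.p.
$$\Big|\sum_{ab\in E}x_ax_b-\tfrac12pc\,\bar x^2\Big|\le4p\sqrt c\quad\text{for all }x.$$
Let $G_a$ be $G$ with the edges at $a$ deleted. For $G$ and for every $G_a$, the weight of $x$ is then $\exp(p\beta\bar x^2/2+o(p))$. The function $\beta y^2/2+H((1+y)/2)$, with $H$ the binary entropy, is maximized on $[-1,1]$ exactly at $y=\pm m$. Hence $\bar x-\xi\to0$ in probability under all these measures, uniformly.

Fix $\eta>0$ and a configuration $x$. Over the choice of $N_a$, Bernstein's inequality gives $\Pr(|h_a-\lambda c\bar x|>\eta)\le2e^{-c/C_\eta}$. Since $N_a$ is independent of $G_a$,
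$$\mathbb E\sum_aP_{G_a}\big(|h_a-\lambda c\bar x|>\eta\big)\le2pe^{-c/C_\eta}=o(1),$$
where $h_a$ is still computed in $G$. Apply Markov's inequality and the bound $f_G\le e^{2\lambda d_a}f_{G_a}\le Cf_{G_a}$. Letting $\eta\to0$ slowly proves part 2.

For part 3, put $\xi_W=m\operatorname{sgn}\sum_{j\notin W}x_j$. By part 2, $\xi_W=\xi$ with probability $1-o(1)$. Condition on the spins outside $W$. The interactions inside $W$ are $O(\lambda)$, and with probability $1-o(1)$ the external fields on $W$ are all $\beta\xi_W+o(1)$. The claim follows from $\tanh(\beta\xi_W)=\xi_W$. $\square$

From now on $G\in\mathcal T$. We write $o_P(1)$ for a bounded variable that tends to zero in $f_G$-probability, uniformly over $G$ and over the vertices and sets involved. In particular, $\tanh h_a=\xi+o_P(1)$ and $1/\cosh h_a=\sqrt v+o_P(1)$. Also, (4) holds up to $o(1)$ for edits of bounded size.

### D.2 Achievability: the first stage

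Let $s>s^*$, and put $\gamma=s/8-(1+\alpha)/2>0$. Let $\hat N_a$ maximize $(q/(1-q))^{|N'|}\mathcal L_a(N')$ over sets with $|N'|\le2c$.

**Lemma 7.** *There is a constant $k_0$ such that w.h.p. $|\hat N_a\triangle N_a|\le k_0$ for all $a$.*

*Proof.* Fix $a$ and $N'$. Let $u=\mathbf 1_{N'}-\mathbf 1_{N_a}$, with support $U$ of size $k\le4c$. With $F$ as in A.3, we claim that
$$\mathbb EF^2\ge(1-o(1))\,k\lambda^2v^2/4\ \text{ if }k\le p/L,\qquad\mathbb EF^2\ge k\lambda^2/C\ \text{ for all }k.\tag{8}$$

We may assume $\mathbb EF^2\le k\lambda^2$, which is $o(1)$. The fields $h'$ and $h_a$ are bounded, so $h'-h_a=o_P(1)$. Thus both equal $\beta\xi+o_P(1)$. Each $b\in U$ enters exactly one of them, and $\varphi'(h)=1/(2\cosh h)$. Hence $\partial_bF=u_b\lambda(\sqrt v/2+o_P(1))$.

Put $g=\sum_bu_bg_b$. By (6) and (7),
$$\mathbb E[Fg]=k\lambda(v/2+o(1)),\qquad\mathbb Eg^2\le k+C\lambda e(U).$$
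By Lemma 6, the last expression is $(1+o(1))k$ for $k\le p/L$, and is always $O(k)$. The Cauchy–Schwarz inequality proves (8).

Apply (5) with $t=(q/(1-q))^{|N'|-|N_a|}$. The sum of $\sqrt t$ over all $N'$ at distance $k$ from $N_a$ is at most
$$\frac1{k!}\Big(p\sqrt{\tfrac q{1-q}}+2c\sqrt{\tfrac{1-q}q}\Big)^k\le\Big(\frac{C\sqrt{pc}}k\Big)^k.$$
So $\Pr(|\hat N_a\triangle N_a|=k)$ is at most $p^{-(\gamma-o(1))k}$ for $k\le p/L$, and at most $(CL)^kp^{-k/C}$ otherwise. Both are at most $p^{-\gamma'k}$ for some constant $\gamma'>0$. Take $k_0=\lceil2/\gamma'\rceil$, and sum over $a$ and $k>k_0$. $\square$

### D.3 Achievability: the second stage

**Statistics.** Let $\hat{\mathbb E}$ denote the average over the same $n$ samples. Put
$$\xi_a=m\operatorname{sgn}\sum_{j\ne a}x_j,\qquad\psi_a=x_a-\tanh h_a,\qquad\hat\psi_a=x_a-\tanh\Big(\lambda\sum_{j\in\hat N_a}x_j\Big).$$
For each pair $a<b$ and each vertex $a$, compute
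$$Y_{ab}=\mathbf 1\{b\in\hat N_a\}+\frac{\hat{\mathbb E}[\hat\psi_a(x_b-\xi_a)]}{\lambda v^2},\qquad Y_a=|\hat N_a|+\frac{\hat{\mathbb E}[\hat\psi_a\xi_a]}{\lambda vm^2}.$$
If $m=0$, then $r=0$, and every term involving $Y_a$ is omitted. We claim that w.h.p., uniformly in $a$ and $b$,
$$Y_{ab}=A_{ab}+\frac{\hat{\mathbb E}[\psi_a(x_b-\xi_a)]}{\lambda v^2}+o(1),\qquad Y_a=d_a+\frac{\hat{\mathbb E}[\psi_a\xi_a]}{\lambda vm^2}+o(1).\tag{9}$$

To prove this, first treat $u=\mathbf 1_{N_a}-\mathbf 1_{\hat N_a}$ as a fixed vector with at most $k_0$ nonzero entries. Then $\hat\psi_a-\psi_a=\lambda(v+o_P(1))\sum_ju_jx_j$. By Lemma 6,
$$\mathbb E[(\hat\psi_a-\psi_a)(x_b-\xi_a)]=\lambda v^2u_b+o(\lambda),\qquad\mathbb E[(\hat\psi_a-\psi_a)\xi_a]=\lambda vm^2\sum_ju_j+o(\lambda).$$
The integrands are $O(\lambda)$, and there are $O(p^{k_0+2})$ choices of $(a,b,u)$. By Hoeffding's inequality, w.h.p. all the empirical averages lie within $O(\lambda\sqrt{L/n})=o(\lambda)$ of their means. By Lemma 7 this covers the data-dependent $u$, which proves (9).

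**The estimator.** For an edit $\Delta$ of a candidate graph $H$, define
$$\Lambda^0_H(\Delta)=\sum_{e\in\Delta}\Big(\Delta_e(Y_e-A^H_e)-\frac12-\frac\kappa s\Delta_e\Big),$$
$$\Lambda_H(\Delta)=\Lambda^0_H(\Delta)+r\sum_a\Big(\delta_a(Y_a-d^H_a)-\frac{\delta_a^2}2\Big).$$
Fix an integer $J>1/\gamma$. Call $H$ *stable* if both of the following hold:

- $\Lambda_H(\Delta)<0$ for all connected edits with fewer than $J$ pairs;
- $\Lambda^0_H(\Delta)<0$ for all connected edits with exactly $J$ pairs.

The estimator outputs a stable graph if there is one.

**At most one graph is stable.** Let $H\ne H'$, and take a connected component of their symmetric difference. If it has at least $J$ pairs, let $\Delta$ be a connected subset of exactly $J$ pairs. Then $\Lambda^0_{H'}(-\Delta)=-\Lambda^0_H(\Delta)$. Otherwise let $\Delta$ be the whole component. Its vertices satisfy $d^{H'}_a=d^H_a+\delta_a$, so $\Lambda_{H'}(-\Delta)=-\Lambda_H(\Delta)$. In either case $H$ and $H'$ are not both stable.

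**The true graph is stable w.h.p.** Consider connected edits of $G$ with $V$ vertices, $k_+$ additions and $k_-$ deletions, where $k=k_++k_-\le J$. Their expected number is $O(p^Vq^{k_-})$. By Markov's inequality, we may shrink $\mathcal T$ by probability $o(1)$ so that their number is at most $p^{V-\kappa k_-+o(1)}$ for each of the finitely many types.

Put $t=sQ/2+\kappa(k_+-k_-)$. By (9),
$$sL\,\Lambda_G(\Delta)=\frac{sL}{\lambda v^2}\,\hat{\mathbb E}\Big[\sum_{a<b}\Delta_{ab}\psi_a(x_b-\xi_a)+\sum_a\delta_a\psi_a\xi_a\Big]-(t+o(1))L.$$
The bracket has mean exactly zero, because $\psi_a$ has mean zero given the other spins. It differs by $o_P(1)$ from the nonconstant part of (3). So the first term is a sum of $n$ independent centered variables of size $O(\lambda)$, with total variance $(sQ+o(1))L$.

By Bernstein's inequality, this sum exceeds $(t-o(1))L$ with probability at most $p^{-t_+^2/(2sQ)+o(1)}$. It therefore suffices to show that
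$$\chi=V-\kappa k_--\frac{t_+^2}{2sQ}$$
is negative for each type. The inequality $t_+^2/(2sQ)\ge t/2-sQ/8$ gives
$$\chi\le V-k-\gamma k-\frac{sr}8\sum_a\delta_a^2.\tag{10}$$

- If the edit contains a cycle, then $V\le k$, so $\chi<0$.
- If it is a tree with $k\ge2$, it has at least two leaves, each with $\delta_a^2=1$. So $\chi\le1-2\gamma-sr/4=2+\alpha-s(1+r)/4$. This is negative because $s>s_2$.
- If $k=1$, then $Q=1+2r$. An addition has $\chi=2-(sQ/2+\kappa)^2/(2sQ)$, and a deletion has $\chi=1+\alpha-(sQ/2-\kappa)^2/(2sQ)$. Both vanish at $s=s_1$ and are strictly decreasing beyond it.

For $\Lambda^0_G$, the same computation applies with $Q$ replaced by $k=J$. The last term of (10) disappears, leaving $\chi\le1-\gamma J<0$. Thus w.h.p. $G$ is the unique stable graph, which proves achievability.

### D.4 The converse

Let $s<s^*$. Choose a row of the following table whose threshold equals $s^*$, and let $\mathcal D$ be the set of all edits of $G$ of that type. Here $I=V-\kappa k_-$, and $t$ is as in D.3.

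| Type | $I$ | $Q$ | $t$ | Threshold |
|---|---|---|---|---|
| addition | $2$ | $1+2r$ | $sQ/2+\kappa$ | $s_1$ |
| rewiring | $2+\alpha$ | $2+2r$ | $sQ/2$ | $s_2$ |
| switch | $2+2\alpha$ | $4$ | $sQ/2$ | $s_3$ |

For $\Delta\in\mathcal D$, put $X_\Delta=\lambda\sum_{i=1}^n(\Xi_\Delta(x^{(i)})-\mathbb E\Xi_\Delta)$. By Lemma 6 and (4),
$$n\log\mathbb Ee^{\lambda(\Xi_\Delta-\mathbb E\Xi_\Delta)}=\tfrac12n\lambda^2\operatorname{Var}\Xi_\Delta+O(n\lambda^3)=(sQ/2+o(1))L.$$
Including the prior ratio, the log posterior ratio of the edited graph to $G$ is therefore
$$X_\Delta-(t+o(1))L,\tag{11}$$
uniformly over $\mathcal D$.

**Passing to independent noise.** For each pair $e$ and each vertex $a$, let $z_e$ and $z_a$ be $n^{-1/2}$ times a sum of $n$ uniform signs. All these signs are independent of each other and of $G$. Put
$$\Gamma_\Delta=\lambda v\sqrt n\Big(\sum_e\Delta_ez_e+\sqrt r\sum_a\delta_az_a\Big).$$

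**Lemma 8.** *Given $G\in\mathcal T$ with $\mathcal D$ nonempty, the variables $\max_{\mathcal D}X_\Delta$ and $\max_{\mathcal D}\Gamma_\Delta$ have variances $O(L)$, and their means differ by $o(L)$.*

*Proof.* Each of the vectors $X$ and $\Gamma$ is a sum of $n$ independent centered vectors with entries $O(\lambda)$. The Efron–Stein inequality bounds both variances by $O(n\lambda^2)=O(L)$.

By Lemma 6 and (4), the covariance matrices of the summands differ entrywise by $o(\lambda^2)$. Fix $T>0$, and let $\Phi(y)=T^{-1}\log\sum_{\Delta\in\mathcal D}e^{Ty_\Delta}$. Since $|\mathcal D|\le p^4$, this is within $4L/T$ of the maximum. The absolute values of its second partial derivatives sum to at most $2T$, and those of its third to at most $6T^2$.

Replace the summands of $X$ by those of $\Gamma$ one at a time. Taylor's theorem gives
$$|\mathbb E\Phi(X)-\mathbb E\Phi(\Gamma)|\le n\big(T\,o(\lambda^2)+O(T^2\lambda^3)\big)=o(L).$$
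Let $p\to\infty$, and then $T\to\infty$. $\square$

**Lemma 9.** *For each fixed $\eta\in(0,1)$, w.h.p. over $G$ and the signs, $\mathcal D$ is nonempty and $\max_{\mathcal D}\Gamma_\Delta\ge(1-\eta)L\sqrt{2IsQ}$.*

*Proof.* View the chosen type as a pattern on $V$ vertices. Take $V$ disjoint subsets of $[p]$ of size $\lfloor p/V\rfloor$, and place one pattern vertex in each. Call a placement *favorable* if:

- its deleted pairs are edges of $G$, and its added pairs are non-edges;
- $\Delta_ez_e\ge(1-\eta)\sqrt{2IL/Q}$ for each of its pairs;
- $\delta_az_a\ge(1-\eta)\sqrt{2rIL/Q}$ for each of its vertices with $r\delta_a\ne0$.

Since $\delta_a\in\{0,\pm1\}$ and $\lambda v\sqrt n\ge\sqrt{sL}$, a favorable placement gives the claimed value of $\Gamma_\Delta$.

For a nonempty set $S$ of pattern vertices, let $k(S)$ and $k_-(S)$ count the pairs and the deleted pairs inside $S$. Put
$$I(S)=|S|-\kappa k_-(S)>0,\qquad Q(S)=k(S)+r\sum_{a\in S}\delta_a^2.$$
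Let $E_S$ be the expected number of placements of $S$ that satisfy the conditions inside $S$. Since $n\gg L$, estimate (2) gives
$$E_S=p^{\,I(S)-(1-\eta)^2IQ(S)/Q+o(1)}.$$
Two placements that agree exactly on $S$ share only the conditions inside $S$. So the variance of the number of favorable placements, divided by its squared mean, is at most $\sum_S1/E_S$.

By Chebyshev's inequality, it suffices to check that $IQ(S)/Q\le I(S)$ for all $S$. Equality holds for the full pattern. The proper subsets are as follows.

- *Addition.* A single vertex has $IQ(S)/Q=2r/(1+2r)\le1$.
- *Rewiring.* This row is chosen only when $s_2\ge s_3$, that is, when $r\le1/(1+\alpha)$. Then $Ir/Q\le1/2$, which handles the sets containing no pair. A set containing one pair has $IQ(S)/Q=1+\alpha/2\le1+\alpha\le I(S)$.
- *Switch.* Sets containing no pair have $Q(S)=0$. A set containing one pair has $IQ(S)/Q=(1+\alpha)/2\le I(S)$. A set of three vertices has $IQ(S)/Q=1+\alpha\le2+\alpha=I(S)$. $\square$

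**Completing the converse.** By Lemma 9, for all but an $o(1)$ fraction of graphs under the prior, the stated bound on $\max_{\mathcal D}\Gamma_\Delta$ holds with conditional probability at least $1/2$. Lemma 8 and Chebyshev's inequality then show that w.h.p. the maximum of (11) over $\mathcal D$ is at least
$$\big((1-\eta)\sqrt{2IsQ}-t-o(1)\big)L.$$

For a rewiring or a switch, $\sqrt{2IsQ}>t$ is equivalent to $s<8I/Q$, which is the threshold in the table. For an addition it is equivalent to $|\sqrt{sQ}-2|<\sqrt{2(1+\alpha)}$, which holds for $s$ slightly below $s_1$.

Taking $\eta$ small, we conclude that w.h.p. some graph has strictly larger posterior probability than $G$. The maximum a posteriori estimator therefore fails w.h.p. Since it minimizes $p_{\rm avg}$, every estimator has $p_{\rm avg}\to1$. $\square$
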